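\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Solutions of Arbitrarily Slow Growth for Hamilton-Jacobi Equations with Exit Times: Periodic Data, Unbounded Targets, and the Planar Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malisoff proved that, under controllability, positivity and affordability hypotheses, a continuous bounded-from-below solution of the Bellman equation of an undiscounted exit time problem that vanishes on the target is the value function. We ask whether, for a fixed equation, the lower bound can be relaxed to a growth condition. In general it cannot. We construct one equation on a half-space of $\R^3$, with smooth coefficients that are periodic along the boundary, that satisfies his hypotheses and has, for \emph{every} nondecreasing unbounded $\rho\ge0$, a continuum of further solutions $w\ge-\rho(\|x\|)$. On the other hand, under the same hypotheses, some growth can always be allowed if the target has bounded boundary, if the reversed dynamics are also small-time controllable to the target, if the state space is the line, or if the target is a locally connected subset of the plane. A second example shows that local connectedness cannot be dropped.

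\medbreak
\noindent{\bf Key Words and Phrases:} viscosity solutions, exit time problems, uniqueness classes, growth conditions

\medbreak
\noindent{\bf AMS Subject Classification:} 35F21, 49L25
\end{abstract}

\section{Introduction}

On an unbounded domain, the Hamilton-Jacobi-Bellman equation (HJBE) of an exit time problem usually needs a condition at infinity to single out the value function $v$. For nonnegative Lagrangians, the customary condition is a lower bound. Soravia \cite{So} characterized minimal nonnegative supersolutions by optimality principles. Malisoff \cite{M03} proved uniqueness of bounded-from-below solutions when trajectories of finite cost converge to the target. In \cite{M04}, he assumed instead that such trajectories are bounded and that time spent outside the target is never free, and he allowed unbounded targets. Related results are in \cite{Mo,Su}. The later uniqueness theorems of Motta and Sartori \cite{MS} concern nonnegative solutions and targets with compact boundary.

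The lower bound cannot simply be deleted, since the HJBE of the Fuller Problem has a second solution of polynomial growth (cf.\ \cite{M04}, Remark 6.2). One might still expect it to be replaceable by a Phragm\'en-Lindel\"of condition. For instance, for a class of discounted equations, Alvarez \cite{A97} proved uniqueness among solutions whose negative part grows at most linearly. In the undiscounted case, the admissible rate must at least depend on the equation.

\begin{example}\label{easy}
Take $\dot x\in[-1,1]$, the target $\{0\}$, and an even continuous Lagrangian $\ell(x)>0$ that is not integrable. Both $v(x)=\int_0^{|x|}\ell$ and $-v$ solve the HJBE $|w'|=\ell$ away from $0$, and a suitable $\ell$ makes $v$ grow more slowly than any prescribed rate. Once $\ell$ is fixed, however, every solution other than $v$ equals a constant minus $v$ on some half-line. Hence $v$ is the only solution with $w\ge-C(1+\sqrt v\,)$.
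\end{example}

The question, then, is whether each equation covered by \cite{M04} has \emph{some} admissible rate. We have not found an answer in the literature. We show that the answer is no, even for smooth data that are periodic along a flat boundary. We also prove that the answer is yes under any one of several structural conditions. One of these is purely topological, and it gives a threshold in the dimension: for locally connected targets, the theorem of \cite{M04} can always be improved in dimensions one and two, and it cannot always be improved in any higher dimension.

We fix notation in \S\ref{dh}, state the results in \S\ref{main}, and prove the lemmas in \S\ref{ml}. The periodic example is built in \S\ref{per}, the positive result is proved in \S\ref{pos}, and the planar example is built in \S\ref{pla}.

\section{Definitions and Hypotheses}\label{dh}

The data are a control set $A$, dynamics $f:\R^N\times A\to\R^N$, a Lagrangian $\ell$, and a target $\T$. We put $\Omega=\R^N\setminus\T$ and $B_R=\{\|x\|<R\}$. As in \cite{M04}, controls are relaxed: they are measurable maps $\beta$ from $[0,\infty)$ to the probability measures on $A$, and $f$ and $\ell$ are averaged against them. If $A$ is convex and $f,\ell$ are affine in the control, as in our two constructions, this is the same as using ordinary controls.

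A {\bf trajectory} $\gamma$ is a solution of $\dot\gamma=f(\gamma,\beta)$ together with its control. Its {\bf tails} are the trajectories $\gamma(h+\cdot)$, $h\ge0$. Its cost and the value function are
\[
J_\gamma(t)=\int_0^t\ell(\gamma(s),\beta(s))\,ds,\qquad
v(x)=\inf\{J_\gamma(t):\gamma(0)=x,\ \gamma(t)\in\T\}.
\]
The hypotheses of \cite{M04} are the following.
\begin{itemize}
\item[$(H_1)$] The control set $A$ is nonempty, compact and metric.
\item[$(H_2)$] The target is nonempty and closed, and $f$ is {\bf small-time controllable} to it: for each $\eps>0$, the points that can be steered to $\T$ in time less than $\eps$ form a neighborhood of $\T$.
\item[$(H_3)$] The map $f$ is continuous, and globally Lipschitz in $x$ uniformly in the control.
\item[$(H_4)$] The Lagrangian is continuous and nonnegative.
\item[$(H_5)$] $J_\gamma(t)>0$ whenever $\gamma(0)\in\Omega$ and $t>0$.
\item[$(H_6)$] Every trajectory with $J_\gamma(\infty)<\infty$ is bounded.
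\end{itemize}
By $(H_3)$, trajectories from a bounded set remain in a bounded set for bounded times. By $(H_2)$, points $x_j\to P\in\T$ can be steered to $\T$ along arcs whose durations, diameters and costs tend to $0$.

By a {\bf solution} we always mean a continuous function $w:\R^N\to\R$ that vanishes on $\T$ and is a viscosity solution (cf.\ \cite{BCD}) of
\begin{equation}\label{hjb}
\sup_{a\in A}\{-f(x,a)\cdot Dw(x)-\ell(x,a)\}=0\quad\text{in }\Omega.
\end{equation}
It is {\bf spurious} if $w\not\equiv v$. Theorem 1 of \cite{M04} says that, under $(H_1)$-$(H_6)$, no spurious solution is bounded from below. A {\bf gauge} is a nondecreasing unbounded function $\rho:[0,\infty)\to[0,\infty)$. Each gauge defines a weaker side condition:
\begin{itemize}
\item[$(SC_\rho)$] There is a constant $C$ such that $w(x)\ge-C\,(1+\rho(\|x\|))$ for all $x$.
\end{itemize}

\section{Statement of Main Results and Remarks}\label{main}

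Put $\kappa(r)=e^{-1/r^2}$ for $r\neq0$, and $\kappa(0)=0$.

\begin{theorem}\label{t1}
There is a $C^\infty$ function $\mu:\R^3\to[0,1]$, which is $1$-periodic in $x_1$ and $x_2$ and vanishes unless $0<x_3<1$, with the following properties. The equation
\begin{equation}\label{eq}
\max\{\partial_{3}w(x),\ \mu(x)\|Dw(x)\|\}=\kappa(x_3),\qquad x_3>0,
\end{equation}
is the HJBE of a problem that satisfies $(H_1)$-$(H_6)$, with $\T=\{x_3\le0\}$ and $v(x)=\int_0^{x_3}\kappa$ on $\Omega$. For every gauge $\rho$, it has a continuum of locally Lipschitz spurious solutions $w$ such that
\begin{equation}\label{slow}
-\rho(\|x\|)\le w(x)\le v(x)\quad\text{for all }x.
\end{equation}
\end{theorem}

Adding coordinates that do not move gives such an example for every $N\ge3$.

\begin{theorem}\label{t2}
Assume $(H_1)$-$(H_6)$ and one of the following:
\begin{itemize}
\item[(a)] $\partial\T$ is bounded;
\item[(b)] $-f$ is also small-time controllable to $\T$;
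\item[(c)] $N=1$, or $N=2$ and $\T$ is locally connected.
\end{itemize}
Then there is a gauge $\rho$ such that every solution satisfying $(SC_\rho)$ equals $v$.

Under $(H_1)$-$(H_6)$ alone, there is a gauge for which this conclusion holds for all solutions that are bounded from below on $\{\dist(\cdot,\T)<\delta\}$ for some $\delta>0$.
\end{theorem}

\begin{theorem}\label{t3}
There is a problem in $\R^2$ that satisfies $(H_1)$-$(H_6)$, with $f$ and $\ell$ bounded and $C^\infty$ and with $v$ finite and continuous, that has a continuum of spurious solutions satisfying (\ref{slow}) for every gauge $\rho$.
\end{theorem}

\begin{remark}
In Theorem \ref{t1}, the Lagrangian has a positive lower bound outside each uniform neighborhood of $\T$, and every trajectory of finite cost converges to a point of $\T$. These are the two more restrictive assumptions discussed in \S3 of \cite{M04}. Hence neither of them permits any growth.
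\end{remark}

\begin{remark}
Condition (a) covers the Fuller Problem. Condition (b) holds when $f(x,A)=-f(x,A)$, so it covers the eikonal and shape-from-shading problems of \cite{M04} that satisfy $(H_1)$-$(H_6)$, with unbounded targets allowed. By the last part of Theorem \ref{t2}, the solutions in Theorem \ref{t1} cannot be taken uniformly continuous for all $\rho$.
\end{remark}

\begin{remark}
Both examples contain a tree in which every vertex has infinitely many children. Each edge costs at least $1$, which gives $(H_6)$. However, every vertex has arbitrarily long outgoing edges of bounded cost, so a branch can outrun any gauge. This way of defeating every rate is familiar from Khintchine's singular linear forms \cite{K}. The spurious solutions are truncated Busemann functions of branches; see \cite{AGW,IM} for solutions associated with points at infinity. The difficulty is to make them continuous at the target while keeping $(H_2)$, $(H_5)$ and $(H_6)$. Theorem \ref{t2}(c) holds because, in the plane, the trajectories supplied by $(H_2)$ would have to cut across other branches.
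\end{remark}

\section{Main Lemmas}\label{ml}

The first lemma collects known facts. Parts 1 and 2 follow from Lemmas 4.1--4.3 of \cite{M04}. Part 3 is the usual derivation of the HJBE from dynamic programming (cf.\ \cite{BCD}, Chapter III).

\begin{lemma}\label{known}
Assume $(H_1)$-$(H_4)$.
\begin{enumerate}
\item Any sequence of trajectories with bounded initial points has a subsequence that converges locally uniformly, together with its costs, to a trajectory.
\item If $w$ is a solution, then
\begin{equation}\label{sub}
w(\gamma(0))\le J_\gamma(t)+w(\gamma(t))
\end{equation}
whenever $\gamma((0,t))\subset\Omega$. For each compact $K\subset\Omega$ there is an $h>0$ such that, from each point of $K$, some trajectory stays in $\Omega$ on $[0,h]$ and gives equality in (\ref{sub}) at $t=h$.
\item A continuous $w$ is a viscosity solution of (\ref{hjb}) if, for each $x\in\Omega$ and all small $h>0$,
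\begin{equation}\label{dpp}
w(x)=\inf\{J_\gamma(h)+w(\gamma(h)):\gamma(0)=x\}.
\end{equation}
\end{enumerate}
\end{lemma}

Splitting $[0,t]$ at the first and last visits to $\T$ shows that (\ref{sub}) holds for all trajectories. In particular, every solution satisfies $w\le v$. The next two lemmas put the argument of \cite{M04} in the form we need (see also \cite{MS,Su}).

\begin{lemma}\label{finite}
Assume $(H_1)$-$(H_6)$. If $J_\gamma(\infty)<\infty$, then $\gamma(t)$ has a limit point in $\T$ as $t\to\infty$, and $v(\gamma(0))\le J_\gamma(\infty)$. Moreover, $v:\R^N\to[0,\infty]$ is continuous.
\end{lemma}

\begin{proof}
By $(H_6)$, $\gamma(t_j)\to P$ for some $P$ and some $t_j\to\infty$. A subsequence of the tails $\gamma(t_j+\cdot)$ converges to a trajectory from $P$ of zero cost, so $P\in\T$ by $(H_5)$. By $(H_2)$, $v$ tends to $0$ at $P$. Now let $j\to\infty$ in $v(\gamma(0))\le J_\gamma(t_j)+v(\gamma(t_j))$.

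A control that steers $x$ to $\T$ steers nearby points close to the same endpoint at nearly the same cost, so $(H_2)$ gives upper semicontinuity. For lower semicontinuity, suppose that trajectories from $x_j\to x$ reach $\T$ at times $T_j\to T\in[0,\infty]$, with costs tending to $c<\infty$. A limit trajectory $\gamma$ has $J_\gamma(T)\le c$. If $T<\infty$, then $\gamma(T)\in\T$, and otherwise the first part applies. In both cases $v(x)\le c$.
\end{proof}

\begin{lemma}\label{ray}
Assume $(H_1)$-$(H_6)$. For each spurious solution $w$ there is a trajectory $\gamma$ such that
\begin{equation}\label{cal}
w(\gamma(t))=w(\gamma(0))-J_\gamma(t)\quad\text{for all }t\ge0
\end{equation}
and $w(\gamma(t))\to-\infty$. In particular, $\|\gamma(t)\|\to\infty$.
\end{lemma}

\begin{proof}
Start at a point $x$ with $w(x)<v(x)$, and concatenate the arcs of Lemma \ref{known}(2), using a step $h$ that is locally bounded below in $\Omega$. By (\ref{sub}), the equality (\ref{cal}) also holds between the junction times. If the total duration $T$ were finite, then $\gamma$ would end in $\T$, and $w(x)=J_\gamma(T)\ge v(x)$. Hence $T=\infty$. If $J_\gamma(\infty)$ were finite, then Lemma \ref{finite} would give $w(x)=J_\gamma(\infty)\ge v(x)$. Hence $J_\gamma(\infty)=\infty$.
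\end{proof}

The next lemma produces the spurious solutions in both examples.

\begin{lemma}\label{make}
Assume $(H_1)$-$(H_4)$, that $\ell$ is Lipschitz in $x$ uniformly in the control, and that $v$ is finite and continuous. Let $\mu\ge0$ and $\Phi$ be continuous functions on $\R^N$, with $\{p:\|p\|\le\mu(x)\}\subset f(x,A)$ for all $x$. Let $\Gamma$ be a set of trajectories such that, for each $h\ge0$, $\gamma\in\Gamma$ if and only if $\gamma(h+\cdot)\in\Gamma$. Suppose that:
\begin{itemize}
\item[$(G_1)$] No member of $\Gamma$ starts in $\T$.
\item[$(G_2)$] For $\gamma\in\Gamma$, the function $J_\gamma(t)-\Phi(\gamma(t))$ is nondecreasing. We denote its limit by $E(\gamma)$.
\item[$(G_3)$] Some $\gamma^*\in\Gamma$ has $E(\gamma^*)<\infty$ and $J_{\gamma^*}(\infty)=\infty$.
\item[$(G_4)$] For each $M>0$ there is a $T>0$ such that every $\gamma\in\Gamma$ with $\|\gamma(0)\|\le M$ and $E(\gamma)\le M$ has $\mu(\gamma(t))\ge1/T$ at some time $t\le T$.
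\end{itemize}
Put $u(x)=\inf\{E(\gamma):\gamma\in\Gamma,\ \gamma(0)=x\}$, with $\inf\emptyset=\infty$. Then the functions $w_c=\min\{v,u+c\}$, $c\in\R$, are distinct spurious solutions, and $w_c\ge\min\{0,c-\Phi\}$. They are locally Lipschitz if $v$ is.
\end{lemma}

\begin{proof}
We have $u=\infty$ on $\T$ by $(G_1)$, and $u\ge-\Phi$ by $(G_2)$. This gives the boundary condition and the lower bound. Since $E(\gamma)=J_\gamma(h)+E(\gamma(h+\cdot))$, the function $u$ satisfies (\ref{dpp}) for all $x$ and $h$. The function $v$ satisfies (\ref{dpp}) for $x\in\Omega$ and small $h$, and hence so does $w_c$.

To prove continuity, fix $M$. Let $x\in B_M$, let $\gamma\in\Gamma$ start at $x$ with $E(\gamma)\le M$, and take $t\le T$ from $(G_4)$. Apply the control of $\gamma$ on $[0,t]$, starting from $x'$. By Gronwall's inequality, the endpoint and the cost change by $O(\|x'-x\|)$. If $\|x'-x\|$ is small, then $\mu\ge1/(2T)$ on the segment from the new endpoint to $\gamma(t)$. We traverse this segment at speed $1/(2T)$ and then follow $\gamma$. The result is a member of $\Gamma$. Hence there are $C,\delta>0$, depending only on $M$, such that
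\[
u(x')\le u(x)+C\|x'-x\|\quad\text{if }x\in B_M,\ u(x)<M,\ \|x'-x\|<\delta .
\]
It follows that $\min\{u,M\}$ is locally Lipschitz in $B_M$. Since $v$ is locally bounded and $M$ is arbitrary, $w_c$ has the stated regularity. By Lemma \ref{known}(3), it is a solution.

Finally, $u(\gamma^*(t))\le E(\gamma^*)-J_{\gamma^*}(t)\to-\infty$. Thus $w_c=u+c<0$ at $\gamma^*(t)$ for large $t$, so the $w_c$ are distinct and spurious.
\end{proof}

The last lemma is the planar ingredient of Theorem \ref{t2}. A {\bf crossing} of an open annulus is a simple arc with one endpoint on each boundary circle and all its other points in the annulus.

\begin{lemma}\label{switch}
Assume $(H_1)$-$(H_4)$, with $N=2$ and $\T$ locally connected. Let $K_1,K_2,\ldots\subset\Omega$ be crossings of $D=\{R<\|x\|<R'\}$, where $R>0$, and suppose that $\dist(P,K_j)\to0$ for some $P\in\T\cap D$. Then for each $\eps>0$ there is an infinite set $\Lambda$ such that, for all $j<j'$ in $\Lambda$, some point of $K_j$ can be steered to $K_{j'}$ at cost less than $\eps$.
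\end{lemma}

\begin{proof}
The hypotheses pass to subsequences, so by Ramsey's theorem it suffices to find one such pair $j<j'$. We may assume that the arcs are disjoint, since a common point gives a pair at cost $0$. Let $q_j$ be the inner endpoint of $K_j$. After passing to a subsequence, $q_2,q_3,\ldots$ is monotone on the inner circle cut at $q_1$.

Fix $j\ge2$. Let $\Sigma$ consist of $K_1$, $K_{j+1}$, the segments from $0$ to their inner endpoints, and the outward radial half-lines from their outer endpoints. Together with $\infty$, this is a Jordan curve on the sphere. Since $0$ is a boundary point of both complementary components, the two sectors of $B_R\setminus\Sigma$ lie in different components. For $i>j+1$, the arcs $K_j$ and $K_i$ miss $\Sigma$ and start on the rims of different sectors, so $\Sigma$ separates them. Since $P\notin\Sigma$ and $\dist(P,K_i)\to0$, it also separates $K_j$ from $P$. Therefore every connected subset of $D\setminus K_1$ that contains $P$ and meets $K_j$ also meets $K_{j+1}$.

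Choose an open disc $U\subset D\setminus K_1$ around $P$, and a connected neighborhood $V\subset U$ of $P$ in $\T$. For large $j$, $(H_2)$ gives a trajectory arc in $U$ from $K_j$ to $V$ of cost less than $\eps$. The union of this arc and $V$ is connected, so it meets $K_{j+1}$. Since $V\subset\T$ misses $K_{j+1}$, the trajectory arc meets it.
\end{proof}

\section{Proof of Theorem \ref{t1}}\label{per}

\subsection{A Tree}\label{tree}

For $n\ge1$, let $\pi(n)$ be the exponent of $2$ in $n$. We call $\pi(n)$ the parent of $n$. Since $\pi(n)<n$, this makes the nonnegative integers a tree with root $0$, in which every vertex has infinitely many children. Put
\[
L_n=n-\pi(n)-\tfrac12\ge\tfrac12 .
\]
We will use open intervals $I_n$ ($n\ge1$) and nondegenerate compact intervals $I_n'$ ($n\ge0$) such that
\begin{equation}\label{nest}
I_n'\subset I_n\subset I'_{\pi(n)},\qquad I_n\cap I_{n'}=\emptyset\ \text{ if }n\ne n'\text{ and }\pi(n)=\pi(n').
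\end{equation}
Then for $n<n'$, the intervals $I_n$ and $I_{n'}$ meet only if $n$ is an ancestor of $n'$.

The data of our examples will not depend on the gauge, which is used only to select a branch. Given $\rho$, choose $0=n_0<n_1<\cdots$ such that
\begin{equation}\label{branch}
\pi(n_k)=n_{k-1},\qquad L_{n_k}\ge2^k,\qquad\rho(n_k)\ge k\qquad(k\ge1).
\end{equation}
Let $\Phi$ be the continuous function of $x_1$ that equals $0$ for $x_1\le\frac14$, equals $k$ on $[n_k-\frac14,n_k+\frac14]$, and is affine on the remaining intervals. Then
\begin{equation}\label{phi}
\Phi\text{ has Lipschitz constant }1/L_{n_k}\text{ on }[n_{k-1}-\tfrac14,\,n_k+\tfrac14].
\end{equation}
On $[n_{k-1},n_k]$ we have $\Phi\le k\le1+\rho(n_{k-1})$. Hence $\Phi(x)\le1+\rho(\|x\|)$ everywhere, and the functions $w_c$ of Lemma \ref{make} will satisfy (\ref{slow}) for all $c\ge1$.

\subsection{The Data}

Take $I_0'=[2,3]$ and any intervals satisfying (\ref{nest}). For $s>-\frac14$ and $2<\theta<3$, put
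\[
\Psi(s,\theta)=\Bigl(s,\frac1{s+\theta}\Bigr)\in\R\times(0,1).
\]
This is a diffeomorphism onto an open set, and it is injective modulo $\Z^2$. Indeed, if $\Psi(s,\theta)-\Psi(s',\theta')\in\Z^2$, then $s+\theta=s'+\theta'$, so $\theta-\theta'$ is an integer and therefore zero. For $n\ge1$, define
\[
G_n=\Psi\bigl((\pi(n)-\tfrac14,n+\tfrac14)\times I_n\bigr),\qquad
C_n=\Psi\bigl([\pi(n),n]\times I_n'\bigr).
\]
For $n\le n'$ and $z,z'\in\Z^2$, comparing the ranges of $\theta$ and $s$ gives
\begin{equation}\label{meet}
(G_n+z)\cap(G_{n'}+z')\ne\emptyset\ \Longrightarrow\ z=z'\text{ and }n\in\{n',\pi(n')\}.
\end{equation}

Choose $\psi_n\in C_c^\infty(G_n)$ and $\chi\in C_c^\infty((\frac12,2))$, with values in $[0,1]$, such that $\psi_n=1$ on $C_n$ and $\chi(1)=1$. Writing $x=(X,x_3)$, set
\[
\mu(x)=\sum_{n\ge1}L_n\,\kappa(x_3)\,\chi(x_3/r_n)\sum_{z\in\Z^2}\psi_n(X-z).
\]
Here $0<r_1<\frac12$ and $0<r_{n+1}<r_n/4$, and $r_n$ is so small that the $n$th term has $C^n$ norm at most $2^{-n}$. This is possible because $\kappa$ vanishes to infinite order at $0$. Thus $\mu$ is smooth with bounded derivatives, and $0\le\mu\le1$.

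The intervals $S_n=(r_n/2,2r_n)$ have disjoint closures. We call $(G_n+z)\times S_n$ the {\bf shelf} $(n,z)$. On this shelf $\mu\le L_n\kappa(x_3)$, with equality on $(C_n+z)\times\{r_n\}$. Off the shelves, $\mu=0$.

Take $\T=\{x_3\le0\}$ and
\[
A=\{(a,b)\in\R^3\times[0,1]:\|a\|+b\le1\},\qquad f=\mu(x)a-be_3,\qquad\ell=\kappa(x_3).
\]
Then $(H_1)$-$(H_5)$ hold, and the HJBE is (\ref{eq}). Since $|\dot x_3|\le1$, vertical descent is optimal, which gives the formula for $v$.

\subsection{Verification of $(H_6)$}

Consider a trajectory $(X(t),x_3(t))$. If $\mu$ vanishes on the plane $x_3=r$, then $\dot x_3\le C|x_3-r|$, so the inequality $x_3\le r$ persists once it holds. This applies to $r=0$ and to all $r$ near the endpoints of each $S_n$. Hence the times at which $x_3\in S_n$ form an interval $\Theta_n$, possibly empty, and these intervals occur in order of increasing $n$.

On $\Theta_n$, we have $\dot X=0$ unless $X$ lies in the closed set $\bigcup_z(\supp\psi_n+z)$. So $X$ is either constant on $\Theta_n$ or stays in one set $\supp\psi_n+z$. Consequently, if the trajectory meets the shelf $(n,z)$, then $X\in G_n+z$ throughout the closure of $\Theta_n$. Before the first shelf and between successive shelves, $X$ is constant. By (\ref{meet}), the shelves met, if there are any, form a finite or infinite chain
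\begin{equation}\label{chain}
(m_1,z),(m_2,z),\ldots,\qquad\pi(m_{i+1})=m_i,\qquad X(0)\in G_{m_1}+z.
\end{equation}

On a shelf $(m_i,z)$ that is neither first nor last, $X$ travels from $G_{m_{i-1}}+z$ to $G_{m_{i+1}}+z$. Thus $x_1$ increases by at least $L_{m_i}$, while $\|\dot X\|\le L_{m_i}\ell$. Each such shelf therefore costs at least $1$.

Now suppose the total cost is finite. Then the chain is finite. Also $x_3(t)\to0$, because $|\dot x_3|\le1$ and $\kappa$ has a positive lower bound outside each neighborhood of $0$. Hence $X$ is eventually constant, and the trajectory converges to a point of $\T$. This proves $(H_6)$.

\subsection{The Spurious Solutions}

Fix a gauge, with its branch (\ref{branch}) and its function $\Phi$. Let $\Gamma$ consist of the trajectories that meet infinitely many shelves $(n_k,0)$. A bounded set meets only finitely many of these, so membership in $\Gamma$ depends only on tails. The chain of a member of $\Gamma$ is $(n_k,0)$, $k\ge k_0$, for some $k_0\ge1$.

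Condition $(G_1)$ holds because trajectories cannot leave $\T$. On the shelf $(n_k,0)$, (\ref{phi}) gives
\[
\Bigl|\frac d{dt}\Phi(\gamma(t))\Bigr|\le\|\dot X\|/L_{n_k}\le\ell,
\]
and off the shelves $\dot X=0$. This gives $(G_2)$.

For $(G_3)$, pick $\theta^*\in\bigcap_kI'_{n_k}$. At stage $k$, follow the curve $(\Psi(s,\theta^*),r_{n_k})$ from $s=n_{k-1}$ to $s=n_k$ at the speed $\mu=L_{n_k}\ell$, and then descend to the height $r_{n_{k+1}}$ at unit speed. The curve has length at most $L_{n_k}+\frac32$, so it costs between $1$ and $1+2^{1-k}$. All descents together cost at most $1$. Since $\Phi$ increases by $1$ at each stage, $E(\gamma^*)\le3$ and $J_{\gamma^*}(\infty)=\infty$.

For $(G_4)$, choose $k$ with $n_k\ge M+1$. Let $\gamma\in\Gamma$ have $\|\gamma(0)\|\le M$ and $E(\gamma)\le M$, and let $t_1$ be the first time at which $x_1=n_k$. By $(G_2)$, $J_\gamma(t_1)\le M+k$. By (\ref{chain}), $k_0\le k$. Hence $\gamma$ meets the shelf $(n_{k+2},0)$, and it can do so only after $t_1$. It follows that $x_3>r_{n_{k+2}}/2$ on $[0,t_1]$, and therefore
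\[
t_1\le T:=\frac{M+k}{\kappa(r_{n_{k+2}}/2)},\qquad\int_0^{t_1}\mu(\gamma(t))\,dt\ge n_k-M\ge1 .
\]
This gives $(G_4)$. Lemma \ref{make} with $c\ge1$ completes the proof.\qed

\section{Proof of Theorem \ref{t2}}\label{pos}

We refer to the last assertion of the theorem as case (d). For integers $n\ge1$, let $\E_n$ be the set of trajectories $\gamma$ with $\|\gamma(0)\|\le n$ that satisfy (\ref{cal}) and $w(\gamma(0))\le-1$ for some solution $w$. In case (d), we also require $\dist(\gamma(t),\T)\ge1/n$ for all $t$.

The sets $\E_n$ increase with $n$. Their members avoid $\T$, and are injective by $(H_5)$ and (\ref{cal}). If $n'\ge n$, then a tail of a member of $\E_n$ that starts in $\overline{B_{n'}}$ belongs to $\E_{n'}$. For each spurious solution under consideration, a tail of the trajectory in Lemma \ref{ray} belongs to some $\E_n$. Define the nondecreasing functions
\[
\rho_n(R)=\inf\{J_\gamma(t):\gamma\in\E_n,\ t\ge0,\ \|\gamma(t)\|\ge R\}\in[0,\infty].
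\]

\medskip\noindent{\bf Step 1: Reduction.} It suffices to prove that $\rho_n(R)\to\infty$ as $R\to\infty$ for every $n$. This is du Bois-Reymond's diagonal argument. Choose $s_k\uparrow\infty$ with $\rho_k(s_k)\ge k^2$, and put $\rho(R)=\#\{k:s_k\le R\}$. Let $\gamma\in\E_n$ correspond to a spurious solution $w$. Then $k=\rho(\|\gamma(t)\|)$ tends to $\infty$ with $t$, and $w(\gamma(t))\le-k^2$ once $k\ge n$. So $w$ violates $(SC_\rho)$.

Suppose, then, that some $\rho_n$ is bounded. For $j>n$ there are $\gamma_j\in\E_n$ that reach $\partial B_j$ at cost at most a fixed constant $C$. If one of the functions $\rho_n$ vanishes identically, we use that $n$ and require these costs to tend to $0$. We call this the \emph{free case}.

For $n\le R\le j$, let $t_j(R)$ be the first time at which $\|\gamma_j\|=R$. For $n\le R<R'\le j$, let $K_j(R,R')$ be the arc of $\gamma_j$ that begins at its last visit to $\partial B_R$ before $t_j(R')$ and ends at $t_j(R')$. This arc is traversed during $[t_j(R),t_j(R')]$.

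\medskip\noindent{\bf Step 2: The arcs approach the target.} We claim that, for each integer $R\ge n$ and each infinite set of indices, there are an integer $R'$ and a point $P$ such that
\begin{equation}\label{near}
P\in\T,\qquad R<\|P\|<R',\qquad\dist(P,K_j(R,R'))\to0
\end{equation}
along an infinite subset of these indices.

In the free case, take $R'=R+2$ and points $p_j\in K_j(R,R')$ of norm $R+1$. The time that $\gamma_j$ needs to get from $p_j$ to $\partial B_j$ tends to $\infty$, and the cost tends to $0$. A subsequence of the tails starting at $p_j$ therefore converges to a trajectory of zero cost. By $(H_5)$, its initial point $P$ lies in $\T$.

Otherwise, $\eps_0:=\rho_{R+1}(R_0)>0$ for some $R_0>R+1$. Call the components of $\{t\in[0,t_j(j)]:\|\gamma_j(t)\|>R+1\}$ \emph{excursions}, and call the maximum of $\|\gamma_j\|$ on an excursion its \emph{height}. An excursion of height at least $R_0$ costs at least $\eps_0$. So there are at most $C/\eps_0$ of these, and for large $j$ the last one has height $j$.

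List these excursions in order of time. Along a subsequence, the length of the list is constant, and the heights in each position converge in $[R_0,\infty]$. Take the first position with limit $\infty$, and let $\sigma_j$ be the starting time of that excursion. Then the sets $\gamma_j([0,\sigma_j])$ are uniformly bounded, and the durations of the chosen excursions tend to $\infty$. Along a further subsequence, $\gamma_j(\sigma_j+\cdot)$ converges to a trajectory $\eta$ with $\|\eta\|\ge R+1$ and $J_\eta(\infty)\le C$. By $(H_6)$ and Lemma \ref{finite}, $\eta$ is bounded and has a limit point $P\in\T$.

Choose $R'$ so that $B_{R'-1}$ contains $\eta$ and all the sets $\gamma_j([0,\sigma_j])$. For fixed $s$ and large $j$, the time $t_j(R')$ exceeds $\sigma_j+s$ and belongs to the chosen excursion. Hence $\gamma_j(\sigma_j+s)\in K_j(R,R')$. Taking $\eta(s)$ arbitrarily close to $P$ gives (\ref{near}).

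\medskip\noindent{\bf Step 3: The nonplanar cases.} In case (a), (\ref{near}) gives points of $\partial\T$ of arbitrarily large norm, which is impossible. In case (d), it contradicts the definition of $\E_n$. If $N=1$, then $K_j(R,R')$ is $[R,R']$ or $[-R',-R]$, so it contains $P$ for large $j$, although it avoids $\T$.

In case (b), take $p_j\in K_j(R,R')$ with $p_j\to P$. Reversing short trajectories of $-f$ gives trajectories of $f$ from $\T$ to $p_j$ whose costs tend to $0$. If $w_j$ is a solution associated with $\gamma_j$, then (\ref{sub}) gives $0\le o(1)+w_j(p_j)\le o(1)-1$, a contradiction.

\medskip\noindent{\bf Step 4: The planar case.} Let $N=2$, with $\T$ locally connected. Pass to a subsequence along which
\[
c(R)=\lim_jJ_{\gamma_j}(t_j(R))\in[0,C]
\]
exists for every integer $R\ge n$. Apply Step 2 and Lemma \ref{switch} repeatedly. This gives integers $n=R_1<R_2<\cdots$ and infinite sets $\Lambda_1\supset\Lambda_2\supset\cdots$ with the following property, where $K_j^i=K_j(R_i,R_{i+1})$. For all $j<j'$ in $\Lambda_i$, some point of $K_j^i$ can be steered to $K_{j'}^i$ at cost less than $2^{-i}$.

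Choose $j_1<j_2<\cdots$ with $j_i\in\Lambda_i$ such that, for $i\ge2$, the cost of $\gamma_{j_i}$ on $[t_{j_i}(R_{i-1}),t_{j_i}(R_{i+1})]$ is at most
\[
c(R_{i+1})-c(R_{i-1})+2^{-i}.
\]
For each $i$, take a link from $K^i_{j_i}$ to $K^i_{j_{i+1}}$ of cost less than $2^{-i}$. The trajectory $\gamma_{j_{i+1}}$ passes the end of the $i$th link no later than $t_{j_{i+1}}(R_{i+1})$, and it passes the start of the next link no earlier than that time. So we can join these two links by following $\gamma_{j_{i+1}}$.

The concatenation is unbounded, and hence has infinite duration. Its cost is at most $2C+2$. This contradicts $(H_6)$ and completes the proof.\qed

\section{Proof of Theorem \ref{t3}}\label{pla}

We use the tree of \S\ref{tree} again. The shelves are now replaced by funnels, which are separated by pieces of the target and narrow fast enough to give $(H_2)$. In this section, $m$ always denotes $\pi(n)$.

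\subsection{The Data}

Start with $I_0'=[0,1]$. Once $I_m'$ is defined, choose disjoint open subintervals $I_n$ of it for the children $n$ of $m$. Let $y_n$ be the midpoint of $I_n$, and let $\chi_n\in C_c^\infty(I_n)$ be nonnegative and equal to $1$ near $y_n$. Choose a smooth $d_n:\R\to(0,\infty)$ with $d_n'<0$ on $(m,n)$, with $d_n'=0$ elsewhere, and with
\begin{equation}\label{half}
d_n(s+1/n)\le\tfrac12d_n(s)\quad\text{for }m\le s\le n-1/n.
\end{equation}
For example, take $\exp(-K\int_m^s\zeta)$, where $\zeta\ge0$ is smooth and positive exactly on $(m,n)$ and $K$ is large. After multiplying $d_n$ by a small constant, $\chi_n=1$ on $[y_n-d_n(m),y_n+d_n(m)]$, and $\lambda_n(x)=-d_n'(x_1)\chi_n(x_2)$ has $C^n$ norm at most $2^{-n}$. Put $I_n'=\{y:|y-y_n|\le d_n(n)/2\}$. Then (\ref{nest}) holds.

Define $D_n(x)=d_n(x_1)-|x_2-y_n|$ and
\[
G_0=\{x_1<0\},\qquad G_n=\{m\le x_1<n,\ D_n(x)>0\},\qquad\Omega=\bigcup_{n\ge0}G_n.
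\]
The {\bf mouth} of $G_n$ is $G_n\cap\{x_1=m\}$. Each of its points has a neighborhood in $G_m\cup G_n$. Hence $\Omega$ is open, and we take $\T=\R^2\setminus\Omega$. The {\bf walls} $\{m\le x_1\le n,\ D_n=0\}$ lie in $\T$. The rectangles $[m,n)\times I_n$ are disjoint, so $\lambda=\sum_n\lambda_n$ equals $|d_n'(x_1)|$ on $G_n$.

Put $\delta_n=2^{-n-3}$ and $C_n=[m+2\delta_m,n-\delta_n]\times I_n'$. For $n\ge1$, choose $\psi_n\in C_c^\infty(G_n\cap\{x_1>m+\delta_m\})$ with values in $[0,1]$ and equal to $1$ on $C_n$.

Each $\overline{G_n}$, $n\ge0$, has positive distance from $\bigcup_{n'\ne n}\supp\psi_{n'}$. Indeed, the supports for descendants lie in $\{x_1>n+\delta_n\}$, those for ancestors form a compact subset of $\{x_1<m\}$, and all others miss $\R\times I_n$. So there are smooth functions $\xi_n:\R^2\to[0,1]$ with bounded derivatives that equal $1$ on $G_n$ and vanish on that union. Set
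\[
g=\sum_{n\ge0}\eps_n\xi_n,\qquad\mu=\sum_{n\ge1}\eps_nL_n\psi_n,
\]
where $\eps_n>0$ is so small that the $n$th terms have $C^n$ norm at most $2^{-n-1}$. Then $g,\mu,\lambda$ are smooth, take values in $[0,1]$, and have bounded derivatives. On $G_n$ we have $g\ge\eps_n$. For $n\ge1$ we also have $\mu\le L_ng$ on $G_n$, with equality on $C_n$. Finally, take
\[
A=\{(a,b,b')\in\R^2\times\R\times\R:|b'|\le b,\ \|a\|+b\le1\},
\]
\[
f=\mu(x)a+(b,\lambda(x)b'),\qquad\ell=g(x)+b.
\]
Conditions $(H_1)$ and $(H_3)$-$(H_5)$ are immediate.

\subsection{Verification of $(H_2)$ and $(H_6)$}

Let $\tau(x)$ be the infimum of the times needed to reach $\T$. By \emph{moving right} we mean using the control $(0,1,0)$.

Let $x\in G_n$ with $n\ge1$. If $x_1\le n-1/n$, use the control $(0,1,\pm1)$ that moves away from the axis $x_2=y_n$. Until a wall is reached, the value of $D_n$ at time $t$ is at most $2d_n(x_1+t)-d_n(x_1)$. Thus $\tau(x)\le1/n$ by (\ref{half}). If $x_1>n-1/n$, then moving right leads within time $1/n$ to $\T$ or to the mouth of a child, where the previous case applies. Hence
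\begin{equation}\label{time}
\tau\le2/n\quad\text{on }G_n.
\end{equation}
From $G_0$, moving right also leads to $\T$ or to a mouth. So $\tau$ and $v$ are finite.

To prove $(H_2)$, let $x^j\in\Omega$ tend to $P\in\T$. It suffices to show that $\tau(x^j)\to0$ along a subsequence. By (\ref{time}), we may assume that all $x^j$ lie in one $G_n$. If $P_1<n$, then $n\ge1$ and $P$ is on a wall of $G_n$. Since $d_n$ is strictly decreasing on $[m,n]$, moving right from $x^j$ reaches that wall in time $o(1)$. If $P_1=n$, then moving right leads in time $o(1)$ to $\T$ or to the mouth of a child. Along a subsequence, these children either tend to infinity, and (\ref{time}) applies, or equal a fixed $n'>P_1$, and the previous case applies. This proves $(H_2)$.

Next consider any trajectory. In $G_n\setminus\supp\psi_n$, $n\ge1$, we have $\mu=0$, so
\[
\dot x_1=b\ge0,\qquad\frac d{dt}D_n\le|d_n'(x_1)|\,(|b'|-b)\le0.
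\]
On $\supp\psi_n$, both $n-x_1$ and $D_n$ have positive lower bounds. Hence, in \emph{backward} time, these two quantities stay bounded away from $0$ while the trajectory is in $G_n$. In backward time it can therefore leave $G_n$ only through the mouth. Since $\mu=0$ near each point of the mouth, it then enters $G_m$. It cannot leave $G_0$ in backward time.

It follows that trajectories cannot leave $\T$ in forward time. It also follows that the sets $G_n$ met by a trajectory form a chain, in which each set after the first is a child of the preceding one and is entered through its mouth.

In $G_n$, $n\ge1$, we have $|\dot x_1|\le\mu+b\le(n-m)\ell$. So each member of the chain other than the first and last costs at least $1$. A trajectory of finite cost thus meets only finitely many sets $\supp\psi_n$. Outside their compact union, its speed is at most $2b\le2\ell$. Hence it is bounded. This proves $(H_6)$, and Lemma \ref{finite} shows that $v$ is continuous.

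\subsection{The Spurious Solutions}

Fix a gauge, with its branch (\ref{branch}) and its function $\Phi$. Let $\Gamma$ consist of the trajectories that meet infinitely many $G_{n_k}$. Membership again depends only on tails, and the members of $\Gamma$ stay in $\bigcup_{k\ge0}G_{n_k}$. This gives $(G_1)$. We have $\Phi=0$ on $G_0$. On $G_{n_k}$ with $k\ge1$, (\ref{phi}) gives $|\frac d{dt}\Phi(\gamma(t))|\le(\mu+b)/L_{n_k}\le\ell$. This gives $(G_2)$.

For $(G_3)$, pick $y^*\in\bigcap_kI_{n_k}'$ and follow the line $x_2=y^*$ from $x_1=0$. Use the control $(e_1,0,0)$ in the sets $C_{n_k}$, and move right in the gaps. Crossing $C_{n_k}$ costs at most $(L_{n_k}+\frac12)/L_{n_k}\le1+2^{-k}$. The gaps have total length at most $3\sum_n\delta_n<1$, and $\ell\le2$. Thus $E(\gamma^*)<\infty$, and $J_{\gamma^*}(\infty)=\infty$ by $(G_2)$.

For $(G_4)$, choose $k$ with $n_k\ge2M+k+1$, which is possible since $n_k\ge2^k$. Let $\gamma$ be as in $(G_4)$, and let $t_1$ be the first time at which $x_1=n_k$. Then $J_\gamma(t_1)\le M+k$, and $\gamma$ stays in $G_{n_0}\cup\cdots\cup G_{n_k}$ before $t_1$. Hence
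\[
t_1\le T:=\frac{M+k}{\min_{i\le k}\eps_{n_i}},\qquad
\int_0^{t_1}\mu(\gamma(t))\,dt\ge n_k-M-\int_0^{t_1}b\,dt\ge1.
\]
This gives $(G_4)$. Lemma \ref{make} with $c\ge1$ completes the proof.\qed

\end{document}
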